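\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\begin{document}
\title{A converse to the strong Szeg\H{o} theorem\\ for tilted Toeplitz minors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Petrov's Fredholm determinant identity for the tilted Toeplitz minor
$\det[(\theta_i\xi_j\varphi)_{i-j}]_{i,j=1}^N$ requires a Gram matrix to be
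invertible. Without tilts this holds for every smooth nonvanishing complex
symbol $\varphi$ of winding number zero, and the constant in the strong
Szeg\H{o} theorem is never zero. We ask which tilts keep these properties.

Let $\xi_j=\overline{\theta_j}=u_{N+1-j}$, where $u_1,u_2,\ldots$ is a fixed
sequence in the Hardy space with $u_k(0)=1$. We prove that the strong
Szeg\H{o} asymptotics holds with a finite nonzero constant for every symbol
if and only if, up to column operations, $u_k=w\,(zF)^{k-1}$, where $F$ maps
the unit disk conformally onto the exterior of a Weil--Petersson quasicircle
and $\log w$ has finite Dirichlet integral. The same classification holds for
different row and column sequences of finite energy. For one-sided minors and
analytic symbols, the answer consists of all univalent $F$ and zero-free $w$.
At a fixed size $N$, the Gram matrix is always invertible only for rational
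tilts of spiked type.
\end{abstract}

\section{Introduction}

We pose the question in Section~\ref{sub:background} and set up its large $N$
version in Section~\ref{sub:sequences}. The answers are collected in
Section~\ref{sub:results} and compared with the literature in
Section~\ref{sub:related}.

\subsection{Background}\label{sub:background}

Let $L^2=H_-\oplus H_+$ be the Hardy decomposition on the unit circle $\T$
with normalized Lebesgue measure. Here $H_+$ is spanned by $z^k$, $k\ge0$, and
$P_\pm$ are the orthogonal projections. A \emph{symbol} is a function
$\varphi=e^f$ with complex-valued $f=\sum_kf_kz^k\in C^\alpha(\T)$ for some
$\alpha>\frac12$. Put $T(\varphi)=P_+\varphi|_{H_+}$ and
\[
G(\varphi)=e^{f_0},\qquad
\varphi_\pm=\exp\sum_{k\ge1}f_{\pm k}z^{\pm k},\qquad
Z(\varphi)=\exp\sum_{k\ge1}kf_kf_{-k}.
\]
By the strong Szeg\H{o} theorem, the Toeplitz determinant $D_N(\varphi)$ is
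asymptotic to $G(\varphi)^NZ(\varphi)$. The constant $Z(\varphi)$ has no
zeros. The operator counterpart of this fact is the theorem of Gohberg and
Krein that $T(\varphi)$ is invertible for every symbol. See \cite{BS} for both
results.

Given $\xi_j\in H_+$ and $\overline{\theta_i}\in H_+$, define the tilted
Toeplitz minor and its Gram matrix by
\[
D_N^{\xi,\theta}(\varphi)=\det\bigl[(\theta_i\xi_j\varphi)_{i-j}\bigr]_{i,j=1}^N,
\qquad
\Gamma_{\xi,\theta}(\varphi)=\bigl[\langle T(\varphi_+)T(\varphi_-)z^{j-1}\xi_j,\,
z^{i-1}\overline{\theta_i}\rangle\bigr]_{i,j=1}^N .
\]
Petrov \cite[Theorem~4.4]{Petrov} extended the
Borodin--Okounkov--Geronimo--Case identity \cite{BO}, \cite{GC} to these
minors. For bounded tilts with $\Gamma_{\xi,\theta}(\varphi)$ invertible, it
reads
\begin{equation}\label{eq:petrov}
D_N^{\xi,\theta}(\varphi)=G(\varphi)^NZ(\varphi)\,
\det\Gamma_{\xi,\theta}(\varphi)\,{\det}_V(I-\Pi_VK),
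\end{equation}
where $K$ is the usual product of two Hankel operators and $\Pi_V$ is an
oblique projection onto a subspace $V$ of codimension $N$.

Without tilts the Gram determinant equals $1$, so the hypothesis of
\eqref{eq:petrov} is automatic. An arbitrarily small tilt can destroy this.
For $N=1$ and $\xi_1=\overline{\theta_1}=1+cz$ with real $c\ne0$, the Gram
determinant of $e^{t(z+1/z)}$ is $(1+ct)^2+c^2$, which vanishes at
$t=-1/c\pm i$. Our question is:
\begin{quote}
\emph{For which tilts is the Gram matrix invertible for every symbol, and for
which tilts does the strong Szeg\H{o} theorem hold with a constant that never
vanishes?}
\end{quote}

\subsection{Sequences of tilts}\label{sub:sequences}

To let $N$ grow, we number the tilts starting from the last column, as in the
bialternant and spiked examples of \cite{Petrov}. A \emph{tilt sequence} is a
sequence $u=(u_k)_{k\ge1}$ in $H_+$ with $u_k(0)=1$. For two such sequences
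take $\xi_j=u_{N+1-j}$ and $\theta_i=\overline{v_{N+1-i}}$. We write
$\Gamma_N^{u,v}$ for the Gram matrix, and the minor becomes
\[
D_N^{u,v}(\varphi)=\det\bigl[\langle\varphi z^{-l}u_l,\,z^{-k}v_k\rangle\bigr]_{k,l=1}^N .
\]
Two tilt sequences are \emph{equivalent} if they give the same spaces
$U_N=\Span(z^{-k}u_k:k\le N)$ for all $N$. They then differ by unitriangular
column operations, which preserve $D_N^{u,v}$ and $\det\Gamma_N^{u,v}$. Every
sequence is equivalent to a unique \emph{reduced} one, for which
$P_-(z^{-k}u_k)=z^{-k}$.

We say that $u$ has \emph{finite energy} if $\sup_ND_N^{u,u}(1)<\infty$. For
reduced $u$, the matrix of $D_N^{u,u}(1)$ is the identity plus a nonnegative
matrix of trace $\sum_{k\le N}\|u_k-1\|^2$. In that case finite energy means
$\sum_k\|u_k-1\|^2<\infty$.

\begin{definition}
A tilt sequence is \emph{conformal} if it is equivalent to
\begin{equation}\label{eq:conformal}
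u_k(z)=w(z)\bigl(zF(z)\bigr)^{k-1},
\end{equation}
where $w\in H_+$ has no zeros in the unit disk $\D$, $w(0)=1$, and
$F(z)=z^{-1}+O(1)$ is holomorphic and injective on $\D\setminus\{0\}$.
It is a \emph{Weil--Petersson sequence} if, in addition, $F(\D)$ is bounded by
a Weil--Petersson quasicircle and $\int_\D|w'/w|^2<\infty$.
\end{definition}

A quasicircle $\partial F(\D)$ is Weil--Petersson exactly when $\log(-z^2F')$
has finite Dirichlet integral \cite[Theorem~2.12]{TT}. For instance,
$u_k=(1+qz^2)^{k-1}$ with $|q|<1$ is a Weil--Petersson sequence whose curve is
an ellipse. The trivial sequence $\mathbf 1=(1,1,\ldots)$ corresponds to the
circle.

\subsection{Main results}\label{sub:results}

\paragraph{Standing assumptions.}
Symbols are complex-valued throughout. Results (1) and (2) concern tilt
sequences, which are normalized at the origin and independent of $N$. We make
no asymptotic claim about tilts chosen afresh for each $N$. Result (3) allows
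arbitrary tilts.

\paragraph{(1) Two-sided minors (Theorem~\ref{thm:main} and Corollary~\ref{cor:hermitian}).}
For any tilt sequence $u$,
\[
\lim_{N\to\infty}\frac{D_N^{u,u}(\varphi)}{G(\varphi)^N}
\ \text{ exists in $\C\setminus\{0\}$ for every symbol}
\quad\Longleftrightarrow\quad
u\text{ is Weil--Petersson}.
\]
Thus a curve and its regularity are forced by a condition that mentions
neither. For $u,v$ of finite energy, the limit of
$G(\varphi)^{-N}D_N^{u,v}(\varphi)$ always exists. It has no zeros if and only
if both sequences are Weil--Petersson. This is also equivalent to the
hypothesis of \eqref{eq:petrov} holding for large $N$, locally uniformly in
the symbols with Laurent polynomial logarithm.

\paragraph{(2) One-sided minors (Theorems~\ref{thm:bialternant} and~\ref{thm:onesided}).}
For $v=\mathbf 1$ no energy assumption is needed. The ratio
$G(\varphi)^{-N}D_N^{u,\mathbf 1}(\varphi)$ has a finite nonzero limit for
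every symbol analytic near $\T$ if and only if $u$ is conformal. An equivalent
condition is that none of the bialternants of $u$ has a zero in the polydisk.

\paragraph{(3) Fixed size (Theorem~\ref{thm:fixed}).}
For fixed $N$, the matrix $\Gamma_{\xi,\theta}(\varphi)$ is invertible for
every symbol if and only if, after column and row operations,
\[
\xi_j(z)=\prod_{k=1}^N\frac1{1-\alpha_kz},\qquad
\theta_i(z)=\prod_{k=1}^N\frac1{1-\beta_k/z},\qquad \alpha_k,\beta_k\in\D .
\]
The spiked tilt of \cite[Appendix~A]{Petrov} is the case of one nonzero
parameter.

\medskip
The hardest step is to show that a zero-free limit in (1) is the exponential
of a quadratic function of $\log\varphi$. We have no bound on its order of
growth, so Hadamard's factorization theorem is not available. Instead, we test
the hypothesis on symbols which wind around the origin along very short arcs.
This shows that the minors of the kernel of an oblique projection have no
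zeros unless they vanish identically. A cross-ratio of the kernel then omits
the values $0$ and $1$, and Picard's theorem applies
(Section~\ref{sec:abstract}).

\subsection{Related work}\label{sub:related}

\paragraph{(i) Szeg\H{o} theorems on Jordan curves.}
Take $w=(-z^2F')^{1/2}$ in \eqref{eq:conformal} with a smooth curve. Then
$D_N^{u,u}$ is, up to a factor $(2\pi)^N$, the partition function of a Coulomb
gas on that curve. Johansson \cite{Johansson} proved the strong Szeg\H{o}
theorem for it on $C^{5+\alpha}$ curves. He also showed that, among Jordan
curves, the normalized partition function at $\varphi=1$ is bounded exactly
for Weil--Petersson quasicircles. Other temperatures and external potentials
are treated in \cite{CJ}, \cite{JW}. The sufficiency part of (1) is close to
these results, and Proposition~\ref{prop:energy} is a weighted form of
\cite[Theorem~1.3]{Johansson}. All these works start from a curve. Our
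contribution is the necessity part, which starts from an arbitrary sequence of
analytic functions.

\paragraph{(ii) Shifted minors and model spaces.}
Szeg\H{o} limits for monomial tilts were found by Bump--Diaconis \cite{BD},
using symmetric functions and the Gaussian limit of traces \cite{DS}, and by
Tracy--Widom \cite{TW}, using operator theory. The two descriptions of the
limit in Section~\ref{sec:limit} adapt their methods. The spaces in (3) are
finite-dimensional model spaces, for which B\"ottcher \cite{Bottcher} proved a
Borodin--Okounkov formula. Result (3) characterizes them among all tilts.

\paragraph{(iii) Quadratic tau functions and zero-free functions.}
A tilt sequence defines a point of the Sato--Segal--Wilson Grassmannian
\cite{SW}, and its bialternants are values of the tau function. The link
between quadratic solutions of Hirota equations and Grunsky coefficients is
known \cite{BR}, \cite{Teo}. Here we deduce that the logarithm is quadratic
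from the absence of zeros. Classical results of this type are the
Gleason--Kahane--\.Zelazko theorem \cite{Gleason}, \cite{KZ} and Hudson's
theorem \cite{Hudson}. Both rest on growth estimates, and we use their argument
in the first step of the proof of (3).

\section{Abstract rigidity of oblique projections}\label{sec:abstract}

Let $X_t=\sum_{j\ge0}t^jX^{(j)}$ be an entire function of $t$ with values in
the Hilbert--Schmidt class $\mathfrak S_2(L^2)$, and let $\Pi_t=P_-+X_t$. Since
$\sum_jR^j\|X^{(j)}\|_{\mathfrak S_2}<\infty$ for all $R$, the off-diagonal
kernel
\[
\Pi_t(a,b)=\frac b{a-b}+\sum_{j\ge0}t^jX^{(j)}(a,b)
\]
is entire in $t$ for almost every $(a,b)\in\T^2$. In this section we assume
that
\begin{equation}\label{eq:hyp}
\begin{gathered}
I+(\psi-1)\Pi_t\ \text{ is invertible for all }t\in\C\\
\text{and all smooth }\psi\colon\T\to\T\text{ of winding number zero.}
\end{gathered}
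\end{equation}

We first describe a single winding. Let $\mathbb I=[-1,1]$, and let $\mathsf P$
be the projection in $L^2(\R)$ with kernel $\bigl(2\pi i(x-y-i0)\bigr)^{-1}$.
Fix a smooth $\omega\colon\R\to\T$ which equals $1$ outside $\mathbb I$ and
whose argument increases by $2\pi$. For $\sigma\in\{\omega,\bar\omega\}$, let
$L_\sigma$ be the restriction of $I+(\sigma-1)\mathsf P$ to the invariant
subspace $L^2(\mathbb I)$.

\begin{lemma}\label{lem:model}
The following two maps are isomorphisms:
\begin{align*}
L^2(\mathbb I)&\to L^2(\mathbb I)\oplus\C,& g&\mapsto\bigl(L_\omega g,\textstyle\int g\bigr);\\
L^2(\mathbb I)\oplus\C&\to L^2(\mathbb I),& (g,c)&\mapsto L_{\bar\omega}g+c(\bar\omega-1).
\end{align*}
\end{lemma}

\begin{proof}
Apply the Gohberg--Krein theory \cite[Chapter~1]{BS} after a Cayley transform.
The operator $\sigma\mathsf P+(I-\mathsf P)$ on $L^2(\R)$ is onto with
one-dimensional kernel for $\sigma=\omega$. For $\sigma=\bar\omega$ it is
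injective with closed range of codimension one. It changes a function only on
$\mathbb I$, so $L_\sigma$ has the same properties. We also have
\begin{equation}\label{eq:commutator}
xL_\sigma g-L_\sigma(xg)=\frac{\sigma-1}{2\pi i}\int g .
\end{equation}

Let $g$ span the kernel of $L_\omega$. If $\int g=0$, then $xg$ is in the kernel
by \eqref{eq:commutator}. This is impossible, because multiplication by $x$ has
no eigenvectors. Next, let $\ell\ne0$ be a continuous functional vanishing on
the range of $L_{\bar\omega}$. If $\ell(\bar\omega-1)=0$, then
$g\mapsto\ell(xg)$ also vanishes on this range. It is then a multiple of
$\ell$, which is impossible for the same reason.
\end{proof}

\begin{lemma}\label{lem:minors}
Assume \eqref{eq:hyp} and let $n\ge1$. For almost every
$(a_1,\ldots,a_n,b_1,\ldots,b_n)\in\T^{2n}$, the entire function
$t\mapsto\det[\Pi_t(a_i,b_j)]_{i,j=1}^n$ is either zero-free or identically
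zero.
\end{lemma}

\begin{proof}
It suffices to prove this in the disk $|t|<R$ for each integer $R$. All limits
below are uniform in that disk.

\emph{Localization.}
We may assume that the $2n$ points are distinct. Put $\sigma_c=\bar\omega$ for
$c=a_i$, and $\sigma_c=\omega$ for $c=b_j$. For small $\varepsilon$ define
$\psi(ce^{i\varepsilon x})=\sigma_c(x)$, $x\in\mathbb I$, and let $\psi=1$ off
these $2n$ arcs. The winding number of $\psi$ is zero. The invertible operator
$I+(\psi-1)\Pi_t$ changes a function only on the arcs, so its restriction
$\mathcal A_\varepsilon$ to functions supported there is invertible. In the
coordinate $x$ it acts on $\mathcal H=\bigoplus_cL^2(\mathbb I)$. Split it into
block diagonal and off-diagonal parts,
\[
\mathcal A_\varepsilon=\mathcal D_\varepsilon+\varepsilon\,\mathcal O_\varepsilon .
\]

\emph{Limits of the blocks.}
We have
\[
\frac{\varepsilon}{2\pi(e^{i\varepsilon(x-y)}-1)}=\frac1{2\pi i(x-y)}+O(\varepsilon),
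\]
and the compression of $X_t$ to a shrinking arc tends to zero in
$\mathfrak S_2$. Hence
$\mathcal D_\varepsilon\to\mathcal D=\bigoplus_cL_{\sigma_c}$ in norm. For
$c\ne c'$, the block of $\mathcal O_\varepsilon$ has kernel
$\frac1{2\pi}(\sigma_c(x)-1)\Pi_t(ce^{i\varepsilon x},c'e^{i\varepsilon y})$.
The function
\[
(c,c')\mapsto\sum_{j\ge0}R^j\bigl\|X^{(j)}(ce^{i\varepsilon x},c'e^{i\varepsilon y})
-X^{(j)}(c,c')\bigr\|_{L^2(\mathbb I^2,\,dx\,dy)}
\]
tends to zero in $L^2(\T^2)$, by continuity of translations and dominated
convergence. So it tends to zero almost everywhere along some sequence
$\varepsilon\to0$. Along this sequence, for almost every choice of the points,
$\mathcal O_\varepsilon$ converges in norm to the operator with blocks
\begin{equation}\label{eq:offdiag}
\mathcal O_{cc'}\,g=\frac{\Pi_t(c,c')}{2\pi}\,(\sigma_c-1)\int g,\qquad c\ne c'.
\end{equation}

\emph{Reduction to a matrix.}
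We border the operator, as in a Grushin problem \cite{SZ}. Let
$R_-\colon\C^n\to\mathcal H$ send the $i$-th basis vector to $\bar\omega-1$ in
the summand $a_i$. Let $R_+\colon\mathcal H\to\C^n$ record the integrals over
the summands $b_j$. For an operator $A$ on $\mathcal H$ put
\[
\mathcal G(A)=\begin{pmatrix}A&R_-\\R_+&0\end{pmatrix}.
\]
By Lemma~\ref{lem:model}, $\mathcal G(\mathcal D)$ is invertible. Therefore so
are $\mathcal G(\mathcal D_\varepsilon)$ and
$\mathcal G(\mathcal A_\varepsilon)$ for small $\varepsilon$.

The operator $\mathcal G(\mathcal D_\varepsilon)$ is a direct sum of maps
between the same spaces as in Lemma~\ref{lem:model}. Its inverse sends $\C^n$
into the summands $b_j$, so the lower right corner of that inverse is exactly
zero. In the limit, $\mathcal G(\mathcal D)^{-1}$ sends the $j$-th basis vector
to a function of integral $1$ in the summand $b_j$. It sends the function
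$\bar\omega-1$ in the summand $a_i$ to the $i$-th basis vector, and it
preserves the summands $b_j$. By the resolvent identity and
\eqref{eq:offdiag}, the lower right corner of
$\mathcal G(\mathcal A_\varepsilon)^{-1}$ is
\[
\mathcal E_\varepsilon(t)=-\frac\varepsilon{2\pi}
\Bigl(\bigl[\Pi_t(a_i,b_j)\bigr]_{i,j=1}^n+o(1)\Bigr).
\]
This matrix is holomorphic in $t$. It is invertible, its inverse being the
Schur complement $-R_+\mathcal A_\varepsilon^{-1}R_-$. Hurwitz's theorem applied
to $\det(-2\pi\varepsilon^{-1}\mathcal E_\varepsilon(t))$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:abstract}
Assume \eqref{eq:hyp}. Then for every $t$,
\[
\Pi_t(a,b)\,\Pi_t(b,a)=\Pi_0(a,b)\,\Pi_0(b,a)\qquad\text{for almost all }(a,b)\in\T^2 .
\]
\end{theorem}

\begin{proof}
Set $g_1(t)=\Pi_t(a,b)\Pi_t(b',a')$ and $g_2(t)=\Pi_t(a,a')\Pi_t(b',b)$. By
Lemma~\ref{lem:minors} with $n=1,2$, for almost all $(a,b,a',b')$ each of $g_1$,
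$g_2$ and $g_1-g_2$ is zero-free or identically zero. If all three are
zero-free, then $g_1/g_2$ omits $0$ and $1$, and is constant by Picard's
theorem. So $g_1$ and $g_2$ are linearly dependent in every case, and
\begin{equation}\label{eq:cross}
g_1(t)g_2(0)=g_1(0)g_2(t).
\end{equation}

Fix $t$ and write $a'=ae^{ih}$, $b'=be^{ik}$. The function
\[
\rho(h)=\sum_{s\in\{0,t\}}\int_\T\bigl(|X_s(a,ae^{ih})|^2+|X_s(ae^{ih},a)|^2\bigr)\,da
\]
is integrable. Hence the set $\{h>0:\rho(h)\le1/h\}$ has positive measure in
every interval $(0,\delta)$. By Fubini's theorem there is a sequence
$(h,k)\to(0,0)$, with both entries in this set, along which \eqref{eq:cross}
holds for almost all $(a,b)$. Along it, for $s\in\{0,t\}$,
\[
h\,\Pi_s(a,a')\to i,\qquad k\,\Pi_s(b',b)\to-i,\qquad\Pi_s(b',a')\to\Pi_s(b,a)
\]
in measure on $\T^2$. Multiply \eqref{eq:cross} by $hk$ and pass to the limit.
\end{proof}

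\section{Bialternants without zeros}\label{sec:bialternant}

The bialternant of a tilt sequence $u$ is the symmetric holomorphic function
\begin{equation}\label{eq:S}
S_u(y_1,\ldots,y_N)=\frac{\det[y_i^{N-k}u_k(y_i)]_{i,k=1}^N}{\prod_{i<j}(y_i-y_j)},
\qquad y_i\in\D .
\end{equation}
Because $u_N(0)=1$, setting $y_N=0$ gives the bialternant in $N-1$ variables.
We therefore write $S_u(Y)$ for any finite list $Y$ of points of $\D$, with
$S_u(\varnothing)=1$. The numerator of \eqref{eq:S} determines the space $U_N$.
Hence two sequences are equivalent exactly when their bialternants agree. For
the sequence \eqref{eq:conformal}, the Vandermonde formula gives
\begin{equation}\label{eq:product}
S_u(Y)=\prod_iw(y_i)\prod_{i<j}g(y_i,y_j),\qquad
g(a,b)=\frac{F(a)-F(b)}{a^{-1}-b^{-1}} .
\end{equation}

\begin{theorem}\label{thm:bialternant}
A tilt sequence $u$ is conformal if and only if $S_u(Y)\ne0$ for every finite
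list $Y$ of points of $\D$.
\end{theorem}

\begin{proof}
For univalent $F$ the function $g$ has no zeros in $\D^2$, so one direction
follows from \eqref{eq:product}. Conversely, suppose that $S=S_u$ has no zeros,
and put
\[
\Phi_Y(a,b)=\Bigl(\frac1a-\frac1b\Bigr)\frac{S(Y,a,b)\,S(Y)}{S(Y,a)\,S(Y,b)} .
\]
With $[a,b]=(a-b)S(Y,a,b)$, the three-term Pl\"ucker relation for the
numerators in \eqref{eq:S} reads $[a,b][c,d]-[a,c][b,d]+[a,d][b,c]=0$. At $d=0$
it becomes
\[
\Phi_Y(a,b)+\Phi_Y(b,c)=\Phi_Y(a,c).
\]
Thus $\Phi_Y(a,b)=F_Y(a)-F_Y(b)$ for a unique function
\[
F_Y(z)=\frac1z+\sum_{n\ge1}\beta_n(Y)z^n,\qquad0<|z|<1 .
\]
Since $\Phi_Y(a,b)\ne0$ for $a\ne b$, the function $F_Y$ is injective. The area
theorem gives $|\beta_n(Y)|\le1$, whatever the length of $Y$.

Each $\beta_n$ is holomorphic and symmetric in $Y$, and it is unchanged when a
zero is appended to $Y$. Its homogeneous Taylor component of degree $d\ge1$ is
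therefore a polynomial in the power sums $p_1(Y),\ldots,p_d(Y)$, and this
polynomial does not depend on the length of $Y$. By Cauchy's estimate the
component is bounded by $1$.

The vector $(p_1(Y),\ldots,p_d(Y))$ takes every value in $\C^d$. Indeed, lists
of length $d$ produce all small vectors, and repeating a list multiplies the
vector by a positive integer. So the polynomial is bounded on $\C^d$, and the
component vanishes. Consequently $F_Y=F$ does not depend on $Y$, that is,
\[
S(Y,a,b)\,S(Y)=g(a,b)\,S(Y,a)\,S(Y,b).
\]
This recursion determines $S$ from $S(\varnothing)=1$ and $S(a)=u_1(a)$. Its
solution is \eqref{eq:product} with $w=u_1$.
\end{proof}

\section{The limiting Gram determinant}\label{sec:limit}

To cover fixed $N$ as well, we slightly relax the normalization. Call a
sequence $u$ in $H_+$ \emph{admissible} if $\sum_k\|u_k-1\|^2<\infty$ and
$P_-(z^{-k}u_k)=z^{-k}$ for all but finitely many $k$. A tilt sequence of
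finite energy is always replaced by its reduced form, which is admissible.

\subsection{Operator representation}

For admissible $u$, define $J_u\colon H_-\to L^2$ by $J_uz^{-k}=z^{-k}u_k$.
Then $P_-J_u-I$ has finite rank and $P_+J_u$ is Hilbert--Schmidt. For admissible
$u,v$ set
\[
M(\varphi)=J_v^*\varphi J_u,\qquad M_0(\varphi)=P_-\varphi|_{H_-}.
\]
The leading principal minors of these operators are $D_N^{u,v}(\varphi)$ and
$D_N(\varphi)$, and the Toeplitz operator $M_0(\varphi)$ is invertible. The maps
$\varphi\mapsto P_\pm\varphi P_\mp$ are bounded from $C^\alpha$ to
$\mathfrak S_2$, so $M(\varphi)-M_0(\varphi)$ is trace class. Hence
\[
E(\varphi)=E^{u,v}(\varphi)\coloneqq\det\bigl(M_0(\varphi)^{-1}M(\varphi)\bigr)
\]
is defined, and it is nonzero exactly when $M(\varphi)$ is invertible. The
function $f\mapsto E(e^f)$ is entire on $C^\alpha$ and independent of $f_0$. We
denote by $\mathcal L_m\simeq\C^{2m}$ the space of Laurent polynomials
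$f=\sum_{0<|k|\le m}f_kz^k$.

\begin{proposition}\label{prop:limit}
For admissible $u,v$ and every symbol $\varphi=e^f$,
\[
G(\varphi)^{-N}D_N^{u,v}(\varphi)\to Z(\varphi)E(\varphi),\qquad
\det\Gamma_N^{u,v}(\varphi)\to E(\varphi).
\]
The second limit is uniform for $f$ in compact subsets of $\mathcal L_m$. If
$u_k=v_k=1$ for all $k>N$, then $\det\Gamma_N^{u,v}=E$.
\end{proposition}

In particular, the Fredholm factor in \eqref{eq:petrov} tends to $1$ whenever
$E(\varphi)\ne0$.

\begin{proof}
Let $P_N$ project onto $\Span(z^{-1},\ldots,z^{-N})$. The finite section method
applies to $M_0$, so $(P_NM_0P_N)^{-1}P_N\to M_0^{-1}$ strongly
\cite[Chapter~2]{BS}. As $M-M_0$ is trace class,
\[
\frac{D_N^{u,v}(\varphi)}{D_N(\varphi)}
=\det\bigl(I+(P_NM_0P_N)^{-1}P_N(M-M_0)P_N\bigr)\to E(\varphi).
\]
The strong Szeg\H{o} theorem now gives the first limit.

Suppose that $u_k=v_k=1$ for $k>N$, and take $G(\varphi)=1$. Multiplication by
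$\varphi_-$ and multiplication by $\overline{\varphi_+}$ are automorphisms of
$H_-$ and of $z^{-N}H_-$. Put
\[
\widehat J_u=\varphi_-J_u\,\varphi_-^{-1},\qquad
\widehat J_v=\overline{\varphi_+}\,J_v\,\overline{\varphi_+}^{\,-1}.
\]
Then $\widehat J_v^*\widehat J_u$ is similar to $M_0^{-1}M$. Both new operators
are the identity on $z^{-N}H_-$. As maps from $z^{-N}H_-\oplus P_NH_-$ to
$z^{-N}H_-\oplus z^{-N}H_+$, they have the form
$\left(\begin{smallmatrix}I&*\\0&Y\end{smallmatrix}\right)$. Taking a Schur
complement gives $E=\det(Y_v^*Y_u)$. Up to unitriangular column operations,
the columns of $Y_u$ are $z^{-N}T(\varphi_-)(z^{N-k}u_k)$, and those of $Y_v$
are $z^{-N}T(\overline{\varphi_+})(z^{N-k}v_k)$. Hence
$E=\det\Gamma_N^{u,v}$.

In general, replace $u_k$ and $v_k$ by $1$ for $k>N$. This does not change
$\Gamma_N^{u,v}$. For large $N$ it does not change $P_-J_u$ or $P_-J_v$ either,
and the changes in $P_+J_u$ and $P_+J_v$ tend to zero in $\mathfrak S_2$. So the
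change in $M(\varphi)$ tends to zero in trace norm, locally uniformly in $f$.
This proves the second limit.
\end{proof}

\subsection{Gaussian representation}

For admissible $u$ we have $u_k(0)=1$ for large $k$. Hence, for large $N$, the
Schur expansion $S_u=\sum_{\ell(\lambda)\le N}c_\lambda s_\lambda$ of
\eqref{eq:S} has coefficients independent of $N$. The Andr\'eief and Weyl
integration formulas give
\begin{equation}\label{eq:haar}
D_N^{u,v}(e^f)=\int_{\mathrm U(N)}e^{\tr f(\mathsf U)}S_u(\mathsf U)\overline{S_v(\mathsf U)}\,d\mathsf U,
\qquad D_N^{u,u}(1)=\sum_{\ell(\lambda)\le N}|c_\lambda|^2,
\end{equation}
where symmetric functions are evaluated at the eigenvalues. These formulas also
hold for tilt sequences of infinite energy.

Let $p_1,p_2,\ldots$ be independent rotation invariant complex normal variables
with $\mathbb E|p_k|^2=k$. Let $\mathcal F$ be the $L^2$ closure of the
polynomials in them. Read the $p_k$ as power sums. Then the inner product of
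$\mathcal F$ is the Hall product, and the $s_\lambda$ form an orthonormal basis
\cite[I.4]{Macdonald}. For admissible $u$, Proposition~\ref{prop:limit} and
\eqref{eq:haar} show that
\[
\tau_u\coloneqq\sum_\lambda c_\lambda s_\lambda\in\mathcal F .
\]
By the Cauchy identity, $\tau\in\mathcal F$ can be evaluated at $p_k=x_k$
whenever $\|x\|^2\coloneqq\sum_k|x_k|^2/k$ is finite. The result is holomorphic
in $x$ and satisfies $|\tau(x)|\le e^{\|x\|^2/2}\|\tau\|$. Let $\tau^{(m)}$ be
obtained by setting $p_k=0$ for $k>m$. This operation is an orthogonal
projection, and $\tau^{(m)}\to\tau$ in $\mathcal F$.

\begin{lemma}\label{lem:fourier}
If $u,v$ are admissible and $f\in\mathcal L_m$ is purely imaginary on $\T$,
then
\[
Z(e^f)E(e^f)=\mathbb E\Bigl[\exp\Bigl(\sum_{k=1}^m(f_kp_k+f_{-k}\overline{p_k})\Bigr)
\tau_u\overline{\tau_v}\Bigr].
\]
\end{lemma}

\begin{proof}
The exponentials here and in \eqref{eq:haar} have modulus one. Schur functions
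are orthonormal both in $\mathcal F$ and on $\mathrm U(N)$. So truncating the
two expansions to $|\lambda|\le n$ causes errors which tend to zero as
$n\to\infty$, uniformly in $N$.

After truncation, the integrand in \eqref{eq:haar} is a continuous,
polynomially bounded function of finitely many traces $\tr\mathsf U^k$. All
joint moments of these traces and their conjugates converge to those of the
$p_k$ \cite{DS}. The integral therefore converges to the corresponding Gaussian
expectation, and Proposition~\ref{prop:limit} identifies the left-hand side.
\end{proof}

A function on $\C^d$ will be called \emph{Gaussian} if it is the exponential of
a complex polynomial of degree at most two. We call $\tau\in\mathcal F$ Gaussian
if every $\tau^{(m)}$ is. We will use the following closure property.
\begin{quote}
If Gaussian functions converge locally uniformly on $\R^d$ to an entire
function which is not identically zero, then that function is Gaussian.
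\end{quote}
To see this, take logarithms on a small real ball where the limit has no zeros,
and note that the polynomials of degree at most two form a finite-dimensional
space.

\begin{proposition}\label{prop:gaussian}
Let $u,v$ be admissible. If $\tau_u,\tau_v\ne0$, then $E(e^f)$ is not
identically zero on $\mathcal L_m$ for large $m$. Moreover, $E(e^f)$ is Gaussian
on every $\mathcal L_m$ if and only if $\tau_u$ and $\tau_v$ are both Gaussian.
\end{proposition}

\begin{proof}
For $x\in\C^m$, let $\tau(x,\cdot)\in\mathcal F$ be the result of substituting
$x$ for $p_1,\ldots,p_m$. It is entire in $x$, with norm at most
$e^{\|x\|^2/2}\|\tau\|$. Define the entire function
\[
h_m(x,y)=\langle\tau_u(x,\cdot),\tau_v(\bar y,\cdot)\rangle .
\]
Then $h_m(p,\bar p)$ is the conditional expectation of
$\tau_u\overline{\tau_v}$ given $p=(p_1,\ldots,p_m)$. Let $\gamma_m$ be the
density of $p$. By Lemma~\ref{lem:fourier}, the restriction of $ZE$ to imaginary
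$f\in\mathcal L_m$ is the Fourier transform of the integrable function
$h_m(x,\bar x)\gamma_m(x)$ on $\C^m\simeq\R^{2m}$.

Fix $n$ and pad $x,y\in\C^n$ with zeros. The orthogonal projections onto the
elements of $\mathcal F$ depending only on $p_{m+1},p_{m+2},\ldots$ decrease to
the projection onto the constants. Therefore
\begin{equation}\label{eq:factor}
\lim_{m\to\infty}h_m(x,y)=\tau_u^{(n)}(x)\,\overline{\tau_v^{(n)}(\bar y)} .
\end{equation}
The convergence is locally bounded, and hence locally uniform. If
$\tau_u,\tau_v\ne0$, the limit is not identically zero for large $n$. Then
$h_m\not\equiv0$ for large $m$, which proves the first claim.

Suppose that $E$ is Gaussian on every $\mathcal L_m$. Then so is $ZE$, and
$\tau_u,\tau_v\ne0$ by Lemma~\ref{lem:fourier}. By the Riemann--Lebesgue lemma,
the quadratic part of $\log(ZE)$ has negative definite real part on imaginary
$f$. Fourier inversion shows that $h_m(x,\bar x)$ is the exponential of a
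quadratic polynomial in $x,\bar x$. So $h_m$ is Gaussian. By \eqref{eq:factor}
and the closure property, $\tau_u^{(n)}$ and $\tau_v^{(n)}$ are Gaussian for
large $n$, and hence for all $n$.

Conversely, let $\tau_u$ and $\tau_v$ be Gaussian. In Lemma~\ref{lem:fourier},
replace them by $\tau_u^{(n)}$ and $\tau_v^{(n)}$ with $n\ge m$. The expectation
becomes an absolutely convergent Gaussian integral, so it is a Gaussian
function of $f$. As $n\to\infty$ it tends to $ZE$, uniformly in imaginary
$f\in\mathcal L_m$. By the first claim and the closure property, $E$ is Gaussian
on $\mathcal L_m$ for large $m$, and hence for all $m$.
\end{proof}

\subsection{Conformal sequences of finite energy}

\begin{proposition}\label{prop:energy}
A conformal sequence has finite energy if and only if it is Weil--Petersson. A
tilt sequence $u$ of finite energy is conformal if and only if $\tau_u$ is
Gaussian.
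\end{proposition}

\begin{proof}
Let $u$ be conformal. Write $\log g(a,b)=-\sum_{k,l\ge1}\alpha_{kl}a^kb^l$, so
that the $\alpha_{kl}$ are the Grunsky coefficients of $F(1/z)$. Since
$g(z,z)=-z^2F'(z)$, formula \eqref{eq:product} gives the identity of formal
series
\begin{equation}\label{eq:tau}
\tau_u=\exp\Bigl(\sum_kd_kp_k-\frac12\sum_{k,l}\alpha_{kl}p_kp_l\Bigr),\qquad
\sum_kd_kz^k=\log w-\frac12\log(-z^2F').
\end{equation}
By \eqref{eq:haar} and the orthogonality of monomials in the $p_k$,
\[
\sup_ND_N^{u,u}(1)=\sum_\lambda|c_\lambda|^2=\sup_m\mathbb E|\tau_u^{(m)}|^2 .
\]
Put $B=(\sqrt{kl}\,\alpha_{kl})$ and $\delta=(\sqrt k\,d_k)$, and let
$B_m,\delta_m$ be their truncations to indices at most $m$. A unitary change of
the variables $p_k/\sqrt k$ makes the symmetric matrix $B_m$ diagonal and
nonnegative (Takagi factorization). One-dimensional integration then shows that
$\mathbb E|\tau_u^{(m)}|^2$ is finite exactly when $\|B_m\|<1$. In that case
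\[
\mathbb E|\tau_u^{(m)}|^2=\frac{e^{q_m}}{\sqrt{\det(I-B_m^*B_m)}},\qquad
\frac{\|\delta_m\|_{\ell^2}^2}{1+\|B_m\|}\le q_m\le\frac{\|\delta_m\|_{\ell^2}^2}{1-\|B_m\|}.
\]
So the energy is finite if and only if $\|B\|<1$, $B\in\mathfrak S_2$ and
$\delta\in\ell^2$.

The condition $\|B\|<1$ holds exactly when $\partial F(\D)$ is a quasicircle
\cite[Section~9.4]{Pommerenke}. For a quasicircle, $B\in\mathfrak S_2$ is
equivalent to the Weil--Petersson property \cite[Corollary~3.9]{TT}. In that
case $\log(-z^2F')$ has finite Dirichlet integral. Then $\delta\in\ell^2$ says
that $\log w$ has finite Dirichlet integral too. This proves the first claim.

If $u$ is conformal of finite energy, then $\tau_u$ is Gaussian by
\eqref{eq:tau}. If $\tau_u$ is Gaussian, the zero-free functions
$\tau_u^{(m)}(p_1(Y),\ldots,p_m(Y))$ converge to $S_u(Y)$ locally uniformly on
$\D^N$. Since $S_u(0,\ldots,0)=1$, Hurwitz's theorem shows that $S_u$ has no
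zeros. So $u$ is conformal by Theorem~\ref{thm:bialternant}.
\end{proof}

\section{Tilts without degenerate symbols}

\subsection{Two-sided minors}

\begin{theorem}\label{thm:main}
For tilt sequences $u,v$ of finite energy, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] For every $m$ and every compact set
$\mathcal K\subset\mathcal L_m$ there is $N_0$ such that
$\Gamma_N^{u,v}(e^f)$ is invertible for all $f\in\mathcal K$ and $N\ge N_0$.
\item[\rm(b)] The limit of $G(\varphi)^{-N}D_N^{u,v}(\varphi)$ is nonzero for
every symbol. Equivalently, the infinite tilted Toeplitz matrix $M(\varphi)$ is
invertible for every symbol.
\item[\rm(c)] The function $E^{u,v}(e^f)$ is Gaussian on every $\mathcal L_m$.
\item[\rm(d)] Both $u$ and $v$ are Weil--Petersson sequences.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (c) and (d) are equivalent by Propositions~\ref{prop:gaussian}
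and~\ref{prop:energy}. By Proposition~\ref{prop:limit}, condition (b) says that
$E$ has no zeros, and it implies (a).

\emph{Each of (a) and (c) implies (b).}
In both cases $E(e^f)$ has no zeros on any $\mathcal L_m$. For (a) this follows
from Hurwitz's theorem and the first claim of
Proposition~\ref{prop:gaussian}. Now let $f\in C^\alpha$ with $f_0=0$, where we
may assume $\alpha<1$. Its Fej\'er means $f^{(m)}\in\mathcal L_m$ converge to
$f$ in $C^\beta$ for $\frac12<\beta<\alpha$. Hence the zero-free functions
$t\mapsto E(e^{tf^{(m)}})$ converge locally uniformly to $E(e^{tf})$. The limit
equals $E(1)\ne0$ at $t=0$, so it has no zeros.

\emph{(b) implies (c).}
Fix $f\in\mathcal L_m$. Write $M=M(e^{tf})$ and $M_0=M_0(e^{tf})$, and set
\[
C_t=e^{tf}J_uM^{-1},\qquad\Pi_t=C_tJ_v^* .
\]
Since $J_v^*C_t=I$, the operator $\Pi_t$ is an oblique projection in $L^2$. Let
$\iota\colon H_-\to L^2$ be the inclusion. The operators $J_v-\iota$ and
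$e^{tf}J_u-\iota M$ are Hilbert--Schmidt, and the latter is entire in $t$ with
values in $\mathfrak S_2$. Therefore so is
\[
\Pi_t-P_-=(e^{tf}J_u-\iota M)M^{-1}J_v^*+\iota(J_v-\iota)^* .
\]
For any symbol $\psi$, the operator
$I+J_v^*(\psi-1)C_t=M(\psi e^{tf})M^{-1}$ is invertible by (b). Since $I+AB$ and
$I+BA$ are invertible together, $\Pi_t$ satisfies \eqref{eq:hyp}. The same is
true of the projections $\Pi_t^0$ constructed from $u=v=\mathbf 1$.

Differentiating the definition of $E$ gives
\begin{equation}\label{eq:first}
\partial_t\log E(e^{tf})=\tr\bigl(M'M^{-1}-M_0'M_0^{-1}\bigr).
\end{equation}
The operator under the trace is holomorphic in trace norm. Next,
\[
(M'M^{-1})'=J_v^*f(I-\Pi_t)fC_t=J_v^*\,A_1A_2\,C_t,
\]
where $A_1=\Pi_tf(I-\Pi_t)$ and $A_2=(I-\Pi_t)f\Pi_t$. The commutator
$[\Pi_t,f]=A_1-A_2$ is Hilbert--Schmidt, with kernel $(f(b)-f(a))\Pi_t(a,b)$.
Thus $A_1,A_2\in\mathfrak S_2$. Since $A_1^2=A_2^2=0$, we get
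\[
\tr(M'M^{-1})'=\tr A_1A_2=-\frac12\tr[\Pi_t,f]^2
=\frac12\iint_{\T^2}(f(a)-f(b))^2\,\Pi_t(a,b)\Pi_t(b,a)\,da\,db .
\]
By Theorem~\ref{thm:abstract}, this does not depend on $t$. The same computation
applies to $M_0$ and $\Pi_t^0$. So \eqref{eq:first} has constant derivative, and
$\log E(e^{tf})$ is a polynomial in $t$ of degree at most two.

This holds for every $f\in\mathcal L_m$. The entire function $\log E(e^f)$ on
$\mathcal L_m$ therefore has no homogeneous components of degree above two.
\end{proof}

\begin{corollary}\label{cor:hermitian}
Let $u$ be any tilt sequence. Then $G(\varphi)^{-N}D_N^{u,u}(\varphi)$ has a
finite nonzero limit for every symbol if and only if $u$ is Weil--Petersson.
\end{corollary}

\begin{proof}
Either condition implies finite energy. For the first, take $\varphi=1$. For
the second, use Proposition~\ref{prop:energy}. Now apply
Theorem~\ref{thm:main}.
\end{proof}

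The theorem also gives a converse to the central limit theorem for the Coulomb
gas on a curve.

\begin{corollary}
Let $u$ be a tilt sequence of finite energy. Let $z_1,\ldots,z_N\in\T$ have
joint density proportional to $|\det[z_i^{-k}u_k(z_i)]_{i,k=1}^N|^2$. For every
real-valued $f\in\bigcup_m\mathcal L_m$, the sum $\sum_if(z_i)$ converges in
distribution. All these limits are normal if and only if $u$ is
Weil--Petersson.
\end{corollary}

\begin{proof}
By \eqref{eq:haar} and Proposition~\ref{prop:limit}, the expectation of
$\exp(i\sum_jf(z_j))$ converges to $Z(e^{if})E(e^{if})/E(1)$, where $E(1)\ge1$.
As a function of real $f\in\mathcal L_m$, this is the characteristic function
of the joint limit. All its linear marginals are normal exactly when it is
Gaussian. By analyticity, this is condition (c) of Theorem~\ref{thm:main}.
\end{proof}

\subsection{One-sided minors}

\begin{theorem}\label{thm:onesided}
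For any tilt sequence $u$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] For each symbol $\varphi$ analytic near $\T$, the matrix
$\Gamma_N^{u,\mathbf 1}(\varphi)$ is invertible for all large $N$.
\item[\rm(b)] For each such symbol, $G(\varphi)^{-N}D_N^{u,\mathbf 1}(\varphi)$
has a finite nonzero limit.
\item[\rm(c)] The sequence $u$ is conformal.
\end{enumerate}
\end{theorem}

\begin{proof}
Because $T(\varphi_+)$ is lower unitriangular,
$\det\Gamma_N^{u,\mathbf 1}(\varphi)=D_N^{u,\mathbf 1}(\varphi_-)$. So (b),
applied to $\varphi_-$, implies (a).

Let $Y=(y_1,\ldots,y_n)$ and $\varphi=\prod_l(1-y_l/z)^{-1}$. The bialternant
formula \cite[Theorem~4.11]{Petrov} states that
$D_N^{u,\mathbf 1}(\varphi)=S_u(Y)$ when $n=N$ and the points are distinct. By
continuity it holds for repeated points. Appending zeros extends it to all
$N\ge n$. Thus (a) implies $S_u(Y)\ne0$, and (c) follows from
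Theorem~\ref{thm:bialternant}.

Assume (c), and let $\varphi$ be analytic near $\T$. For $r<1$ close to $1$,
put $\varphi^r(z)=\varphi(rz)$ and $u_k^r(z)=u_k(rz)$. This substitution
multiplies the $(k,l)$ entry of the minor by $r^{l-k}$. It therefore changes
neither the determinant nor $G(\varphi)$. The sequence $u^r$ is conformal with
data $w(rz)$ and $rF(rz)$, which extend to a larger disk. So $u^r$ is
Weil--Petersson, as is $\mathbf 1$. Theorem~\ref{thm:main} for this pair gives
(b).
\end{proof}

\subsection{Fixed size}

Let $\mathcal P_N$ be the space of polynomials of degree less than $N$.

\begin{theorem}\label{thm:fixed}
Fix $N$ and arbitrary $\xi_j,\overline{\theta_i}\in H_+$. The matrix
$\Gamma_{\xi,\theta}(\varphi)$ is invertible for every symbol if and only if
\[
\Span(z^{j-1}\xi_j)_{j=1}^N=q^{-1}\mathcal P_N,\qquad
\Span(z^{i-1}\overline{\theta_i})_{i=1}^N=\tilde q^{-1}\mathcal P_N
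\]
for polynomials $q,\tilde q$ of degree at most $N$ with no zeros in
$\overline\D$.
\end{theorem}

\begin{proof}
Suppose that the spans have this form. They are the model spaces
$H_+\ominus bH_+$ and $H_+\ominus\tilde bH_+$ for Blaschke products $b,\tilde b$
of degree $N$. The invertible operators $T(\varphi_-)$ and
$T(\overline{\varphi_+})$ map such spaces onto themselves. It remains to see
that the inner product pairs the two spaces nondegenerately. If $P/q$ with
$P\in\mathcal P_N$ is orthogonal to the second space, then it lies in
$\tilde bH_+$. So $P$ has $N$ zeros, and $P=0$.

Conversely, suppose that $\Gamma_{\xi,\theta}$ is always invertible. Put
$u_k=\xi_{N+1-k}$ and $v_k=\overline{\theta_{N+1-k}}$ for $k\le N$, and
$u_k=v_k=1$ for $k>N$. These sequences are admissible, and
$E=\det\Gamma_{\xi,\theta}$ by Proposition~\ref{prop:limit}. On $\mathcal L_m$
this function is zero-free and bounded by a constant times
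$\exp(N\sum_k|f_k|)$. By Hadamard's theorem it is the exponential of an affine
function. Proposition~\ref{prop:gaussian} shows that $\tau_u$ is Gaussian. In
particular $\prod_j\xi_j(0)=\tau_u(0)\ne0$, so after rescaling $u$ is a tilt
sequence of finite energy. It is conformal by Proposition~\ref{prop:energy}.

Thus $U_n=\{z^{-1}wP(F):P\in\mathcal P_n\}$ for all $n$. Since $u_k=1$ for
$k>N$, there are polynomials $Q_j$ of degree $N+j$ with
\[
z^{-N-j}=w\,Q_j(F),\qquad j\ge0 .
\]
The rational function $r=Q_1/Q_0$ satisfies $r(F)=1/z$, and $r^jQ_0=Q_j$ is a
polynomial for every $j$. So $r$ has no finite poles, and it is a polynomial of
degree one. Hence $F-1/z$ is constant.

It follows that $q\coloneqq1/w=z^NQ_0(F)$ is a polynomial of degree at most
$N$. It has no zeros in $\overline\D$ because $w\in H_+$. Finally,
$\Span(z^{j-1}\xi_j)=z^NU_N=q^{-1}\mathcal P_N$. The same argument applies to
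$v$.
\end{proof}

\end{document}
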